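# Worst-Case Performance of Linear, Semidefinite, and Polynomial Approximations of Robust Inventory Problems with Budgeted Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ardestani-Jaafari and Delage (2016) proposed a linear and a semidefinite model for the static robust inventory problem with budgeted demand uncertainty. Both are exact when the budget $\Gamma$ equals one or equals the horizon $T$. We study intermediate budgets, for nonnegative time-dependent costs. For every real $\Gamma>1$, the worst-case ratio of either model's bound to the true worst-case cost, over all horizons, is exactly $\Gamma/\theta+1/2$, where $\theta=\Gamma+1-\lceil\Gamma\rceil$. If an order capacity and a setup cost are allowed, this is also the worst-case suboptimality ratio of the plans that the models return. We then replace the affine rules behind the linear model by polynomials of degree $r$. For integer $1<\Gamma<T$ and $n=\min(\Gamma,T-\Gamma)$, the worst-case ratio is at least $n/(8r^2)$ and at most $O(n/r^2+\log 2r)$. It therefore has exact order $n/r^2$ whenever $r^2\log 2r\le n$.

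*Keywords*: robust optimization; inventory problem; integrality gap; semidefinite program; polynomial decision rules.

## 1. Introduction

The budgeted uncertainty set of Bertsimas and Sim (2004) is widely used to describe uncertain demand. When holding and backlog costs are summed over several periods, finding the worst demand in this set is a convex maximization problem. It is usually replaced by a tractable upper bound, and one would like to know how much the replacement can lose.

We consider the problem in which all orders are fixed in advance:

$$
\underset{0\le u_t\le Mv_t,\; v_t\in\{0,1\}}{\text{minimize}}\quad J(u):=\max_{\zeta\in\mathcal Z}\ \sum_{t=1}^T f_t(S_t(\zeta)), \tag{1}
$$

where $\mathcal Z=\{\zeta\in[-1,1]^T:\|\zeta\|_1\le\Gamma\}$ with $\Gamma\le T$, and

$$
S_t(\zeta)=\sum_{j\le t}w_j\zeta_j,\qquad f_t(s)=c_tu_t+K_tv_t+\max\{h_t(a_t-s),\,p_t(s-a_t)\}.
$$

Demand in period $t$ is $d_t+w_t\zeta_t$, with $0\le w_t\le d_t$. The nominal inventory is $a_t=a_0+\sum_{j\le t}(u_j-d_j)$. The costs $c_t,K_t,h_t,p_t$ are nonnegative. We write $u$ for the plan $(u,v)$.

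Ardestani-Jaafari and Delage (2016), hereafter AD, approximate (1) by a linear program, LP-RC, and by a tighter semidefinite program, SDP-RC. They prove exactness for $\Gamma\in\{1,T\}$. For other budgets they observe suboptimality of at most 5% on random instances. We establish how far their guarantee can be extended.

1. We find the exact worst-case ratio of both models for every real $\Gamma>1$, with the horizon unrestricted (Proposition 1). It is $\Gamma+1/2$ at integer budgets and diverges just above each integer. For example, it is $2.5$ at $\Gamma=2$ but $101.5$ at $\Gamma=1.01$. The semidefinite constraints do not improve it. A stronger semidefinite relaxation, with all pairwise products of constraints, still has a ratio of order at least $\Gamma$ at integer budgets (Proposition 2).

2. For integer budgets, we determine the worst-case ratio of polynomial decision rules of degree $r$, up to a constant factor and an additive $O(\log 2r)$ (Proposition 3). A constant ratio requires degree $\Omega(\sqrt{\min(\Gamma,T-\Gamma)})$.

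3. For integer budgets, we show that the plans selected by degree-$r$ rules can cost $\Omega(\Gamma/r^2)$ times the optimum, even without capacities or ordering costs (Proposition 4).

Section 2 reviews related work and §3 defines the models. Section 4 treats the linear and semidefinite models, and §5 treats polynomial rules. Section 6 concludes. The appendix proves the lemma on which the polynomial upper bound rests.

## 2. Background and Prior Work

Bertsimas and Thiele (2006) bound each period's cost by a constant. Gorissen and den Hertog (2013) explain how to improve this with the affine rules of Ben-Tal et al. (2004). LP-RC uses rules that are affine in the positive and negative parts of $\zeta$, a lifting studied by Chen and Zhang (2009). Its exactness at $\Gamma=T$ builds on Bertsimas et al. (2010). Rodrigues et al. (2021) study these approximations through Lagrangian duality. Agra et al. (2016) instead attack the adversarial problem by dynamic programming.

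Stronger approximations include the polynomial rules of Bertsimas et al. (2011), the semidefinite models of Xu and Burer (2018) and Ardestani-Jaafari and Delage (2021), and the liftings of Thomä et al. (2024).

Worst-case ratios for affine rules are known for two-stage covering problems. Bertsimas and Goyal (2012) obtain a square-root bound, and El Housni and Goyal (2021) obtain a sublogarithmic bound when the right-hand side itself ranges over a budgeted set. These results do not apply to (1), whose right-hand sides are signed cumulative sums. Leclère (2026) characterizes when affine rules are exact for all right-hand sides, which does not quantify their loss on (1). We know of no published tight ratio for LP-RC, SDP-RC, or polynomial rules on (1) at intermediate budgets.

We borrow several tools. Lemma 1 combines the symmetrization of Minsky and Papert (1969) with Markov's inequality on a grid, as in Ehlich and Zeller (1964), Rivlin and Cheney (1966), and Nisan and Szegedy (1994). Section 5.2 uses a Jackson-type kernel and systematic sampling (Madow 1949). The snapshot step in the appendix is inspired by blocking schemes for range queries (Arge et al. 1999).

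## 3. Notation

We write $[t]=\{1,\dots,t\}$ and $(s)^+=\max(s,0)$. The indicator vector of a set $X$ is $\mathbf 1_X$, the $j$th unit vector is $e_j$, and $w(X)=\sum_{j\in X}w_j$. All constants in $O(\cdot)$ are absolute. Put
$$\kappa=\lceil\Gamma\rceil-1,\qquad \theta=\Gamma-\kappa\in(0,1].$$

The lifted uncertainty set is
$$\mathcal Z'=\{(\zeta^+,\zeta^-)\ge0:\ \zeta^++\zeta^-\le\mathbf 1,\ \mathbf 1^\top(\zeta^++\zeta^-)=\Gamma\}.$$
It maps onto $\mathcal Z$ through $\zeta=\zeta^+-\zeta^-$, so we regard functions of $\zeta$ as functions on $\mathcal Z'$. A vertex of $\mathcal Z$ has $\kappa$ entries equal to $\pm1$, one further entry equal to $\pm\theta$, and zeros elsewhere. The vertices of $\mathcal Z'$ are the pairs of positive and negative parts of these vectors. We identify $x\in[0,1]^T$ satisfying $\mathbf 1^\top x=\Gamma$ with $(x,0)\in\mathcal Z'$.

The bound given by *rules of degree $r$* is
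$$
J_r(u)=\inf\Big\{\max_{\mathcal Z'}\sum_t y_t:\ y_t\ge f_t\circ S_t\text{ on }\mathcal Z',\ \deg y_t\le r\Big\},
$$
where the $y_t$ are polynomials in $(\zeta^+,\zeta^-)$.

Let $f_{t1}$ and $f_{t2}$ be the affine holding and backlog pieces of $f_t\circ S_t$. The bound $J_{\rm LP}(u)$ is the maximum of $\sum_{t,k}z_{tk}f_{tk}(\xi_{tk})$ subject to
$$
z_{tk}\ge0,\quad z_{t1}+z_{t2}=1,\quad \xi_{tk}\in\mathcal Z',\quad z_{t1}\xi_{t1}+z_{t2}\xi_{t2}=\xi\qquad\forall t. \tag{2}
$$
The bound $J_{\rm SDP}(u)$ additionally requires entrywise nonnegative matrices $\Lambda^+,\Lambda^-$ with
$$
\Lambda^\pm_{jj}\le\xi^\pm_j\quad\forall j,\qquad \Lambda^\pm\succeq\sum_k z_{tk}\,\xi^\pm_{tk}(\xi^\pm_{tk})^\top\quad\forall t. \tag{3}
$$
These are the fractional relaxations of AD's problems (4) and (7), after substituting $\Delta^\pm_{tk}=z_{tk}\xi^\pm_{tk}$ and taking Schur complements. LP-RC and SDP-RC minimize them over plans. Corollary 3 of AD states that $J_{\rm LP}=J_1$. Hence $J\le J_{\rm SDP}\le J_{\rm LP}=J_1$.

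**Definition 1.** The *gap* of a bound $J'$ over a class of instances is the supremum of $J'(u)/J(u)$ over those instances and all plans with $J(u)>0$.

If $J\le J'\le\gamma J$, then any minimizer of $J'$ has worst-case cost at most $\gamma\min J$.

## 4. The Linear and Semidefinite Programming Models

**Proposition 1.** *Fix a real budget $\Gamma>1$.*

1. *Every instance and plan satisfy $J_{\rm SDP}\le J_{\rm LP}\le(\Gamma/\theta+1/2)\,J$.*
2. *Over all horizons, both bounds have gap exactly $\Gamma/\theta+1/2$.*
3. *For each $\varepsilon>0$, there is an instance with a finite capacity and one setup cost in which $\min J=1$, while every optimal plan of LP-RC or SDP-RC has $J\ge\Gamma/\theta+1/2-\varepsilon$.*

### 4.1. Upper Bound

**Proof of Proposition 1, part 1.** For each $j$, let $x^j$ maximize $S_j$ among the nonnegative vectors of $\mathcal Z$ that are supported on $[j]$ and have $j$th entry at least $\theta$. Put $m_j=S_j(x^j)$. For every convex $\varphi$ with $\varphi(0)=0$, we claim that on $\mathcal Z'$
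$$
\varphi(S_t(\zeta))\le\frac1\theta\sum_{j\le t}\Big[\zeta_j^+(\varphi(m_j))^++\zeta_j^-(\varphi(-m_j))^+\Big]. \tag{4}
$$
By convexity it suffices to check vertices. If $S_t(\zeta)>0$, let $j$ be the last index in $[t]$ with $\zeta_j>0$. Then $\zeta_j\ge\theta$ and $S_t(\zeta)\le m_j$, so $\varphi(S_t(\zeta))\le(\varphi(m_j))^+$. The negative case is symmetric, and the zero case is immediate.

Write $F=\sum_tf_t\circ S_t$ and $F_0=F(0)$. We use (4) in two ways.

First take $\varphi=f_t-f_t(0)$. Since all costs are nonnegative,
$$\sum_{t\ge j}(f_t(\pm m_j)-f_t(0))^+\le F(\pm x^j)\le J.$$
The resulting affine rules give
$$J_1\le F_0+\Gamma J/\theta. \tag{5}$$

Next let $s_t$ be a subgradient of $f_t$ at zero, and take $\varphi_t(s)=f_t(s)-f_t(0)-s_ts\ge0$. The linear function $\lambda=\sum_ts_tS_t$ is at most $J-F_0$ on $\mathcal Z$. By symmetry, $|\lambda|\le J-F_0$ there. Use as rule for period $t$ the sum of $f_t(0)+s_tS_t$ and the right-hand side of (4). In the sum of these rules, the coefficient of $\zeta_j^\pm$ is
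$$
\pm\lambda(e_j)+\frac1\theta\sum_{t\ge j}\varphi_t(\pm m_j)\le\frac{J-F_0\mp\lambda(x^j-\theta e_j)}{\theta}\le\frac{2(J-F_0)}\theta ,
$$
because $x^j-\theta e_j\in\mathcal Z$. Therefore
$$J_1\le F_0+2\Gamma(J-F_0)/\theta. \tag{6}$$
Apply (5) if $F_0\le J/2$, and (6) otherwise. □

### 4.2. A Family of Hard Instances

All our lower bounds use the same deviations. The first $\kappa$ periods form the *core* $C$ and have $w_j=D$. There are $L$ later periods $t_1<\dots<t_L$, called *petals*, with $w_{t_i}=2^i$. All other periods have $w_j=0$. Put
$$B=\kappa D,\qquad\sigma_i=\theta2^{i-1},\qquad\omega^i=\mathbf 1_C+\theta e_{t_i}.$$

Choose $D\ge2^{L+1}$ so large that every vertex of $\mathcal Z$ with a core entry different from one has $S_{t_i}\le B$ for all $i$. A vertex whose core entries all equal one has $S_{t_i}\le B+\sigma_i$, except for $\omega^i$, where $S_{t_i}=B+2\sigma_i$. Thus
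$$\phi_i=(S_{t_i}-B-\sigma_i)^+/\sigma_i \tag{7}$$
equals one at $\omega^i$ and zero at every other vertex. It is the cost of period $t_i$ when $a_{t_i}=B+\sigma_i$ and that period's only nonzero cost coefficient is $p_{t_i}=1/\sigma_i$.

The *basic instance* has $T=\kappa+L$, $d=w$, $a_0=0$, a large capacity, and no other costs. We pair it with a plan that attains these nominal inventories. This plan has $J=1$.

**Proof of Proposition 1, parts 2 and 3.** Assume $\varepsilon<1/2$, and put $K=\Gamma/\theta+1/2-\varepsilon>1$.

*The instance.* Between the core and the petals, insert one *switch* period with zero demand and setup cost $K$. Set $h_\kappa=1/(2B)$ and $p_{t_i}=1/\sigma_i$. All other costs are zero. Let $a_0=B$ and $M=2B+2^{L+2}$. Core periods have $d_j=M$, and petals have $d_{t_i}=M-\sigma_i+\sigma_{i-1}$, where $\sigma_0:=0$.

The reference plan orders $M$ in every period except the switch. Its cost is
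$$\frac{B-S_\kappa(\zeta)}{2B}+\sum_i\phi_i(\zeta).$$
The first term lies in $[0,1]$ and vanishes at each $\omega^i$, so this plan has $J=1$. Any plan that avoids the setup costs at least one at $\omega^1$. Hence $\min J=1$.

*A feasible point of (2)–(3).* Fix a small $\delta>0$, and put
$$q=(\Gamma-\kappa\delta)/L,\qquad z=(1-\delta)q/\theta,\qquad\tau=z/(1-z).$$
Let $\xi$ equal $\delta$ on the core, $q$ on the petals, and zero at the switch. Set all negative parts and $\Lambda^-$ to zero.

In period $t_i$, give the backlog piece weight $z$ and scenario $\omega^i$. Give the other piece weight $1-z$ and scenario $(\xi-z\omega^i)/(1-z)$, which lies in $\mathcal Z'$ for large $L$. In every other period, give the holding piece weight one and scenario $\xi$. This satisfies (2).

Let $v=\mathbf 1_C-\xi$, and define
$$\Lambda^+=\xi\xi^\top+\tau\Big[(1+\delta)\theta^2\sum_ie_{t_i}e_{t_i}^\top+(1+1/\delta)vv^\top\Big].$$
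In period $t_i$, the matrix to be dominated in (3) is $\xi\xi^\top+\tau(\theta e_{t_i}+v)(\theta e_{t_i}+v)^\top$. In other periods it is $\xi\xi^\top$. Domination follows from $(\alpha+\beta)^2\le(1+\delta)\alpha^2+(1+1/\delta)\beta^2$.

Now let $L\to\infty$, so that $q$ and $\tau$ tend to zero.

- Core diagonal entries tend to $\delta^2<\delta$.
- Petal diagonal entries, divided by $q$, tend to $(1-\delta^2)\theta<1$.
- Core–petal entries, divided by $q$, tend to $\delta>0$.
- All remaining entries are nonnegative.

Thus (3) holds for large $L$. At the reference plan, this point has objective value
$$Lz+\frac{1-\delta}2=\frac{(1-\delta)(\Gamma-\kappa\delta)}\theta+\frac{1-\delta}2 .$$
For small $\delta$ this exceeds $K$, which proves part 2.

*The selected plan.* Consider a plan that avoids the setup and orders $\beta\ge0$ fewer units during the core than the reference plan. At the same feasible point, the objective changes by at least
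$$\beta\Big(\sum_i\frac z{\sigma_i}-\frac1{2B}\Big)\ge0,$$
since $\sigma_i\le B$ and $Lz>1/2$. Every such plan therefore has $J_{\rm LP}\ge J_{\rm SDP}>K$.

Alternatively, order $2B$ fewer units during the core and $2B+\sigma_L$ units at the switch. Holding and backlog costs then vanish on $\mathcal Z$, and both bounds equal $K$. Every optimal plan of either model consequently pays the setup, and so has $J\ge K$. □

### 4.3. A Stronger Semidefinite Relaxation

One can tighten (2) by using a single positive semidefinite moment matrix for all of $(1,\zeta^+,\zeta^-,z)$. Impose on it the equations $z_{tk}^2=z_{tk}$ and all pairwise products of the linear constraints on $(\zeta^+,\zeta^-)$ and $z$. Call the resulting bound $J_{\rm full}$. Xu and Burer (2018) study relaxations of this type.

**Proposition 2.** *For integer $\Gamma\ge3$, the gap of $J_{\rm full}$ is at least $(\Gamma+2)/8$, already on horizons $T\le3\Gamma$.*

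**Proof of Proposition 2.** Take the basic instance with $m=\lfloor(\Gamma-1)/2\rfloor$ and $L=3m+2$. For each $i$, define a law $\mu_i$ on indicator vectors $x$ of sets with $k$ petals and $\Gamma-k$ core periods:

| Probability | $k$ | Conditional probability that $t_i$ is chosen |
|---|---|---|
| $1/4$ | $1$ | $(m+2)/L$ |
| $1/2$ | $m+1$ | $0$ |
| $1/4$ | $2m+1$ | $1$ |

All remaining choices are uniform and independent. Direct calculation gives
$$\mathbb E\,x_{t_i}=\frac{m+1}L=\frac{\mathbb E\,k}L,\qquad \mathbb E\,kx_{t_i}=\frac{6m^2+8m+4}{4L}=\frac{\mathbb E\,k^2}L .$$
Hence the first and second moments of $x$ are invariant under permutations of the petals and do not depend on $i$. They define an inner product space $H$ spanned by $1$ and the $x_j$.

Under $\mu_i$, the event $x=\omega^i$ has probability $z=(m+2)/(4L)\le1/4$. Let $P_i$ be the projection of its indicator onto $H$. Represent the backlog selector of period $t_i$ by $Z_i=P_i+e$, where $e\perp H$ is a common vector with $\|e\|^2=z-\|P_i\|^2$. This value is nonnegative and, by symmetry, independent of $i$. The other selector of that period is $1-Z_i$, and core selectors are constant.

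Every constraint involving the selectors of at most one petal holds, because its moments come from an actual distribution. For $i\ne j$, let $R=\mu_i(x_{t_i}=1,\,x_{t_j}=0)\ge z$. Comparing inner products with the generators of $H$ gives $P_i-P_j=(z/R)(x_{t_i}-x_{t_j})$. Therefore
$$\langle Z_i,Z_j\rangle=z-z^2/R\in[0,z].$$
As $z\le1/4$, all four products of $Z_i,1-Z_i$ with $Z_j,1-Z_j$ are nonnegative. The objective value is $Lz=(m+2)/4\ge(\Gamma+2)/8$, while $J=1$. □

## 5. Polynomial Decision Rules

**Proposition 3.** *Let $1<\Gamma<T$ and $r\ge1$ be integers, and put $n=\min(\Gamma,T-\Gamma)$. The gap $\gamma_r(T,\Gamma)$ of $J_r$ over instances with this horizon and budget satisfies*
$$\frac n{8r^2}\le\gamma_r(T,\Gamma)\le O\Big(\frac n{r^2}+\log2r\Big).$$

### 5.1. Lower Bound

We use Markov's inequality in the following form. If a polynomial of degree at most $k$ maps an interval of length $N$ into an interval of length $H$, then its derivative on the first interval is at most $k^2H/N$ in absolute value.

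**Lemma 1.** *Let $\Gamma\ge2$ be an integer and $I$ a nonempty set of petal indices. Suppose that polynomials $y_i$, $i\in I$, of degree at most $r$ are nonnegative on $\mathcal Z'$, satisfy $y_i(\omega^i)\ge1$, and have sum at most $G$ on $\mathcal Z'$. Then*
$$G\ge\frac{\min(\Gamma,|I|)}{(r+1)^2}-1.$$

**Proof of Lemma 1.** Put $N=\min(\Gamma,|I|)$. For $k\in[N]$, choose uniformly an index $i\in I$, a set of $k-1$ other petals from $I$, and a set of $\Gamma-k$ core periods. Let $x$ indicate all the chosen periods, including $t_i$, and put $A(k)=\mathbb E\,y_i(x)$.

Given $i$, a multilinear monomial involving $\alpha$ other petals from $I$ and $\beta$ core periods has expectation
$$\frac{(k-1)_\alpha(\Gamma-k)_\beta}{(|I|-1)_\alpha(\Gamma-1)_\beta},$$
where subscripts denote falling factorials. Monomials involving any other variable except $x_{t_i}$ vanish. Thus $A$ agrees on $[N]$ with a polynomial of degree at most $r$.

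The polynomial $Q(k)=kA(k)$ is the expected sum of the rules of the chosen petals. It satisfies $Q(0)=0$, $Q(1)\ge1$, and $0\le Q(k)\le G$ for $k=0,\dots,N$.

Let $\mu=\max_{[0,N]}|Q'|$, so that $\mu\ge1$. The values of $Q$ on $[0,N]$ lie in $[-\mu/2,\,G+\mu/2]$. Markov's inequality gives $N\mu\le(r+1)^2(G+\mu)$, and hence $N\le(r+1)^2(G+1)$. □

**Proof of Proposition 3, lower bound.** Apply Lemma 1 to the basic instance with $L=T-\Gamma+1$. Since every gap is at least one,
$$\gamma_r\ge\max\Big\{1,\frac n{(r+1)^2}-1\Big\}\ge\frac n{2(r+1)^2}\ge\frac n{8r^2}.\qquad\square$$

**Remark 1.** The proof evaluates rules only at binary scenarios. It therefore covers all rules that are sums of arbitrary functions of at most $r$ demands each. Adding breakpoints to individual demands does not avoid the bound.

### 5.2. Upper Bound

The construction has two ingredients. The first says that affine rules lose only a constant factor when compared with an adversary whose budget is a constant factor larger. Its proof is in the appendix.

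**Lemma 2.** *Let $b\ge1$ be an integer and $w\in\mathbb R_+^m$. Let $g_0,\dots,g_m:\mathbb R_+\to\mathbb R_+$ be convex, nondecreasing, and piecewise linear. Suppose that $\sum_tg_t(S_t(\mathbf 1_X))\le V$ whenever $|X|\le24b$. Then there are affine functions $\ell_t$ of $x_1,\dots,x_t$, with nonnegative coefficients, such that for all $x\in[0,1]^m$:*

1. *$\ell_t(x)\ge g_t(S_t(x))$ whenever $\sum_{j\le t}x_j\le b$;*
2. *$\sum_t\ell_t(x)\le21V(1+\mathbf 1^\top x/b)$.*

The second ingredient is a polynomial that detects when the remaining budget has fallen to order $s$.

**Lemma 3.** *For $n,s\ge1$, put $N=\max\{1,\lfloor\sqrt{n/(3s)}\rfloor\}$. There is a polynomial $A_s$ of degree $3(N-1)$ such that, for $\rho\in[0,n]$,*
$$0\le A_s(\rho)\le O\big((1+\rho/s)^{-3}\big),\qquad A_s(\rho)\ge1\ \text{ if }\rho\le3s.$$

**Proof of Lemma 3.** Write $\rho=n\sin^2\psi$ with $\psi\in[0,\pi/2]$. The function $Q(\rho)=\sin^2(N\psi)/(N^2\sin^2\psi)$ is a polynomial of degree $N-1$ in $\rho$. It satisfies
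$$0\le Q(\rho)\le\min\{1,n/(N^2\rho)\}\le\min\{1,12s/\rho\}.$$
If $N=1$, then $Q=1$. If $N>1$ and $\rho\le3s$, then $N\psi\le(\pi/2)N\sqrt{\rho/n}\le\pi/2$, so $Q(\rho)\ge4/\pi^2$. Take $A_s=(\pi^2Q/4)^3$. □

When about $s$ units of budget remain, we will restart the affine rules of Lemma 2 from a slightly earlier period. The unspent budget supplies the larger adversary that the lemma needs.

**Proof of Proposition 3, upper bound.** On $\mathcal Z'$ put $x=\zeta^++\zeta^-$. Let $g_t(\sigma)=f_t(\sigma)+f_t(-\sigma)$ and $V=2J$. Each $g_t$ is convex and nondecreasing on $\mathbb R_+$, and $f_t(S_t(\zeta))\le g_t(S_t(x))$. Moreover,
$$\sum_tg_t(S_t(\mathbf 1_X))\le V\qquad\text{whenever }|X|\le\Gamma. \tag{8}$$

Let $W(j,k)$ be the sum of the $k$ largest of $w_1,\dots,w_j$. Define the remaining budget
$$\rho_j=\Gamma-\sum_{l\le j}x_l=\sum_{l>j}x_l.$$
For $j\ge\Gamma$, it lies in $[0,n]$. The intervals $[\rho_j,\rho_{j-1}]$ have disjoint interiors and lengths $x_j\le1$. Hence, for every $s\ge1$,
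$$\sum_{j>\Gamma}x_j(1+\rho_j/s)^{-2}\le4\int_0^\infty(1+\rho/s)^{-2}\,d\rho=4s. \tag{9}$$

For $t\le\Gamma$, use the constant rule $y_t=g_t(w_1+\dots+w_t)$. By (8), these rules sum to at most $V$.

For $t>\Gamma$, put $s_0=24\lceil n/r^2\rceil$ and $\mathcal S=\{2^is_0:i\ge0,\ 2^is_0\le n\}$. We use $y_t=y_t^0+\sum_{s\in\mathcal S}y_t^s$, where every summand is nonnegative on $\mathcal Z'$.

*Little budget remains.* Define
$$y_t^0=g_t(W(\Gamma,\Gamma))+\sum_{\Gamma<j\le t}x_jA_{s_0}(\rho_j)\,g_t(W(j,\Gamma)).$$
We show that $y_t^0\ge g_t(S_t(x))$ if $\rho_t\le s_0$.

Partition $[0,\Gamma)$ into consecutive half-open intervals of lengths $x_j$. Draw $U$ uniformly from $[0,1)$, and let $X$ contain the periods whose intervals meet $U+\mathbb Z$. Then $|X|=\Gamma$ and $\mathbb E\mathbf 1_X=x$.

If $X\cap[t]\subseteq[\Gamma]$, then $S_t(\mathbf 1_X)\le W(\Gamma,\Gamma)$. Otherwise the last element $j$ of $X\cap[t]$ satisfies $S_t(\mathbf 1_X)\le W(j,\Gamma)$ and $\rho_j<\rho_t+1\le3s_0$. Any given $j$ plays this role with probability at most $x_j$. Jensen's inequality proves the claim.

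By (8), $\sum_{t\ge j}g_t(W(j,\Gamma))\le V$ for each $j\ge\Gamma$. Lemma 3 and (9) then give $\sum_ty_t^0=O(s_0V)$.

*Between $s$ and $2s$ units remain.* Fix $s\in\mathcal S$ and put $b=s/24$, which is an integer. For each $j\ge\Gamma$, apply Lemma 2 to the periods after $j$ and the functions
$$\sigma\mapsto g_t\big(W(j,\Gamma-s)+\sigma\big),\qquad t\ge j.$$
Its hypothesis follows from (8). Call the resulting affine functions $\ell_t^j$.

If $\rho_j\ge s$, then $S_j(x)\le W(j,\Gamma-s)$. Consequently,
$$\ell_t^j(x)\ge g_t(S_t(x))\qquad\text{if }\rho_t\ge s\text{ and }\rho_j-\rho_t\le b. \tag{10}$$
Define
$$y_t^s=A_s(\rho_\Gamma)\,\ell_t^\Gamma(x)+\frac1b\sum_{\Gamma<j\le t}x_jA_s(\rho_j)\,\ell_t^j(x).$$

Suppose that $s\le\rho_t\le2s$. Let $j_0\ge\Gamma$ be the first index with $\rho_{j_0}-\rho_t\le b$. For $j_0\le j\le t$, inequality (10) applies and $A_s(\rho_j)\ge1$. If $j_0=\Gamma$, the first term of $y_t^s$ is at least $g_t(S_t(x))$. Otherwise $\sum_{j=j_0}^tx_j=\rho_{j_0-1}-\rho_t>b$, and the second term is at least $g_t(S_t(x))$.

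Lemma 2 gives $\sum_{t\ge j}\ell_t^j(x)=O(V(1+\rho_j/s))$. Lemma 3 and (9) then give $\sum_ty_t^s=O(V(1+s/b))=O(V)$.

*Cost and degree.* The cases above cover all $\rho_t\in[0,n]$, so the rules are feasible. Since $|\mathcal S|\le2\log_2r$, their sum is
$$O\big((s_0+|\mathcal S|)V\big)=O(n/r^2+\log2r)\,J.$$
Every kernel used has $N\le\max\{1,r/\sqrt{72}\}$. The degree is therefore at most $3N-1\le r$ when $r\ge2$. When $r=1$, the set $\mathcal S$ is empty and $y_t^0$ is affine. □

### 5.3. Quality of the Ordering Plan

A poor bound need not select a poor plan. The next result shows that here it can, without help from capacities or setup costs.

**Proposition 4.** *Let $\Gamma$ and $r$ be positive integers with $G:=\Gamma/(r+1)^2-1>0$. There is an instance with $T=5\Gamma-1$, $c_t=K_t=0$, and arbitrarily large $M$ in which every minimizer of $J_r$ has $J\ge(G/32)\min J>0$.*

**Proof of Proposition 4.** Use the deviations of §4.2 with $L=2\Gamma$, and follow each petal by one period without uncertainty. With $\eta=G/(16\Gamma)$, set
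$$p_{t_i}=1/\sigma_i,\qquad h_{t_i+1}=\eta/\sigma_i,\qquad d_{t_i+1}=2B+\sigma_i.$$
All other costs are zero, all other periods have $d_t=w_t$, and $a_0=0$.

For any plan, write $a_{t_i}=B+(1+\lambda_i)\sigma_i$. Then $a_{t_i+1}\ge-B+\lambda_i\sigma_i$. The scenario $-\mathbf 1_C$ shows that
$$J\ge\eta\sum_i(\lambda_i)^+. \tag{11}$$
The backlog cost of petal $i$ at $\omega^i$ is $(1-\lambda_i)^+$. Together these facts give $\min J>0$.

By ordering only at petals, one can attain $\lambda=0$ or $\lambda=\mathbf 1$. Under $\lambda=0$, the only vertices with positive cost are the $\pm\omega^j$. The cost is one at $\omega^j$ and $\sum_{i\ge j}\eta2^j/2^{i-1}\le4\eta\le1$ at $-\omega^j$. Hence $\min J\le1$.

Under $\lambda=\mathbf 1$, backlog costs vanish and each holding cost is at most $3\eta$. Constant rules give $J_r\le3\eta L=3G/8$.

If a plan has at least $\Gamma$ indices with $\lambda_i\le1/2$, then Lemma 1, applied to twice their rules, gives $J_r\ge G/2$. A minimizer of $J_r$ must therefore have more than $\Gamma$ indices with $\lambda_i>1/2$. By (11), its worst-case cost is at least $\eta\Gamma/2=G/32$. □

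## 6. Conclusion

For every budget $\Gamma>1$, the best horizon-independent guarantee for both LP-RC and SDP-RC is $\Gamma/\theta+1/2$. For integer budgets, rules of degree $r$ improve the worst case by a factor of order $r^2$ and no more, throughout the range $r^2\log2r\le\min(\Gamma,T-\Gamma)$.

The results have the following limits.

- The hard instances have strongly time-dependent data, so they do not conflict with AD's experiments.
- The upper bound of Proposition 3 establishes the existence of good rules. It does not give an efficient way to optimize over them.
- We do not know whether the additive logarithm in that bound is necessary.
- The lower bounds do not cover moment hierarchies in both $z$ and $\zeta$ beyond the level treated in Proposition 2.

## Appendix. Proof of Lemma 2

We dualize the search for affine rules, and then round a dual solution to scenarios of size at most $24b$.

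### A.1. Duality

Write each $g_t$ as $g_t(0)$ plus a finite sum of hinges $\sigma\mapsto c(\sigma-a)^+$ with $c,a\ge0$. Denote all these hinges by $H_i$ and their periods by $t(i)$. The constants $g_t(0)$ sum to at most $V$. Consider the following linear program in nonnegative variables:
$$
\begin{aligned}
\text{minimize}\quad&\sum_i\alpha_i+b\lambda\\
\text{subject to}\quad&\alpha_i+\sum_{j\in A}\beta_{ij}\ge H_i(w(A))&&\forall i,\ A\subseteq[t(i)],\ |A|\le b,\\
&\sum_i\beta_{ij}\le\lambda&&\forall j.
\end{aligned}
$$
It suffices to show that its value is at most $20V$. Indeed, take
$$\ell_t(x)=g_t(0)+\sum_{i:\,t(i)=t}\Big(\alpha_i+\sum_{j\le t}\beta_{ij}x_j\Big).$$
Property 2 is then immediate. Property 1 follows by convexity, since $\{x\in[0,1]^t:\mathbf 1^\top x\le b\}$ has binary vertices.

A dual solution consists of a vector $q\ge0$ with $\sum_jq_j\le b$ and, for each $i$, a measure $P_i$ on the sets $A$. Its mass is $z_i\le1$, and $P_i(j\in A)\le q_j$ for all $j$. The dual objective is $\sum_{i,A}P_i(A)H_i(w(A))$.

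We may assume that $q_j\le1$, discard the sets on which $H_i$ vanishes, and ignore hinges with $z_i=0$. Let $y^i$ be the mean of $\mathbf 1_A$ under $P_i/z_i$. It is supported on $[t(i)]$ and satisfies
$$y^i_j\le\min(1,q_j/z_i),\qquad\mathbf 1^\top y^i\le b.$$
Since a hinge is affine where it is positive, the objective equals $\sum_iz_iH_i(w^\top y^i)$.

### A.2. A Family of Sets

Prepend $b$ dummy periods with $w_j=0$ and $q_j=1$, and include them in every prefix $[t]$. Now $\sum_jq_j\le2b$. Order the periods by weight, breaking ties once and for all. Write $j\succeq k$ if $j=k$ or $j$ is heavier than $k$.

A *quadrant ending at $t$* is a set of the form $\{j\le t:j\succeq k\}$. Let $R_{jk}$ be the smallest quadrant containing $j$ and $k$. It ends at $\max(j,k)$, and its lightest element is the lighter of $j$ and $k$. For a set $R$ and $\epsilon>0$, put
$$m_\epsilon(R)=\sum_{j\in R}\min(1,q_j/\epsilon).$$
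This quantity is nonincreasing in $\epsilon$.

Give $\Omega=\{(j,s):0<s\le q_j\}$ the measure $\nu=ds/b$ on each fiber, so that $\nu(\Omega)\le2$. The subset $\Omega(R,\epsilon)=\{(j,s)\in\Omega:j\in R,\ s\le\epsilon\}$ has measure
$$\nu(\Omega(R,\epsilon))=\epsilon\,m_\epsilon(R)/b. \tag{12}$$

Let $N_j$ contain the $8b$ heaviest periods of $[j]$, or all of $[j]$ if there are fewer. Define
$$X(j,s)=N_j\cup\{k:\ s\le q_k,\ m_{q_k}(R_{jk})\le8b\}.$$
We claim that
$$\int_\Omega|X|\,d\nu\le64b. \tag{13}$$

Fix $(j,s)$, and consider the elements $k$ of the second set with $k\le j$ and $k\succeq j$. They all have $R_{jk}=R_{jj}$. If $k^*$ minimizes $q_k$ among them, then each contributes one to $m_{q_{k^*}}(R_{jj})\le8b$. There are thus at most $8b$ of them. Together with $N_j$, they contribute at most $32b$ to the integral.

Every other element $k$ has $j<k$ or $j\succ k$. For fixed $k$, the quadrants $R_{jk}$ form a chain in each of these two cases. In each chain, the largest member with $m_{q_k}\le8b$ contains every eligible $j$. By (12), $k$ is selected in these ways on a set of measure at most $16q_k$. Summing over $k$ adds at most $32b$, which proves (13).

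### A.3. Domination of Each Hinge

Fix a hinge, and abbreviate its data to $t,z,y$. Let $Y$ contain the $16b$ heaviest elements of $X\cap[t]$, or all of them if there are fewer. We prove that
$$\int_\Omega H_i(w(Y))\,d\nu\ge\tfrac12\,z\,H_i(w^\top y). \tag{14}$$

Let $R$ be the smallest quadrant ending at $t$ with $m_z(R)\ge b$. It exists because of the dummy periods, and $m_z(R)\le b+1\le2b$. Put $\epsilon=z/2$ and $\mu=m_\epsilon(R)\in[b,4b]$. By (12), the set $E=\Omega(R,\epsilon)$ has measure at least $z/2$. Draw $(j,s)$ from the normalized restriction of $\nu$ to $E$. Two inclusion properties hold.

**(a)** *If $k\in R$ and $q_k\ge\epsilon$, then $k\in X$ always.*

Indeed, $s\le q_k$ and $m_{q_k}(R_{jk})\le m_\epsilon(R)\le8b$.

**(b)** *If $k\in R$, $0<q_k<\epsilon$, and $|R_{kk}|\le8b$, then $\Pr(k\in X)\ge q_k/\epsilon$.*

Grow $R_{kk}$ to $R$ through quadrants, first extending the time and then lowering the weight threshold. Each step adds at most one element. Let $R'$ be the last quadrant in this chain with $m_{q_k}(R')\le8b$. Either $R'=R$ or $m_{q_k}(R')>8b-1$, so in both cases $m_{q_k}(R')\ge\mu$. Every point of $\Omega(R',q_k)\subseteq E$ selects $k$, and (12) gives the stated probability.

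Now let $U\subseteq R$ be a quadrant ending at $t$. Then $|Y\cap U|=\min(|X\cap U|,16b)$. Let $c\le\mu$ count the elements of $U$ with $q_k\ge\epsilon$. Split the other elements of $U$ into $U_1$, those among its $8b$ earliest elements, and the rest, $U_2$.

Each $k\in U_1$ has $R_{kk}\subseteq U\cap[k]$, so $|R_{kk}|\le8b$. Since $c+|U_1|\le16b$, properties (a) and (b) give
$$\mathbb E|Y\cap U|\ge c+m_\epsilon(U_1).$$

The event $j\in U_2$ has probability $m_\epsilon(U_2)/\mu$. On this event, $N_j$ consists of $8b$ elements of $U$. Using (a) again,
$$\mathbb E|Y\cap U|\ge c+(8b-c)\,m_\epsilon(U_2)/\mu\ge c+m_\epsilon(U_2).$$

Averaging the two bounds and using $z=2\epsilon$ gives $\mathbb E|Y\cap U|\ge m_z(U)\ge y(U)$.

Any other quadrant $U$ ending at $t$ contains $R$. For such a quadrant,
$$\mathbb E|Y\cap U|\ge\mathbb E|Y\cap R|\ge m_z(R)\ge b\ge y(U).$$

Integrating these inequalities over the level sets $U=\{k\le t:w_k>\tau\}$, $\tau\ge0$, yields $\mathbb E\,w(Y)\ge w^\top y$. The hinge $H_i$ is convex, nondecreasing, and nonnegative. Jensen's inequality on $E$ therefore proves (14).

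### A.4. Reduction to Small Scenarios

Fix a set $X=X(j,s)$. Cut it chronologically into $\lceil|X|/(8b)\rceil$ groups of at most $8b$ elements. For each group, form a *snapshot* consisting of that group and the $16b$ heaviest earlier elements of $X$, or all of them if there are fewer. Each snapshot has at most $24b$ elements.

Write $Y_i$ for the set $Y$ belonging to hinge $i$. If $Y_i$ is empty, the hinge contributes zero. Otherwise $Y_i$ lies in the snapshot of the group that contains the last element of $X\cap[t(i)]$. Applying the hypothesis of the lemma to each snapshot gives
$$\sum_iH_i(w(Y_i))\le\Big(\frac{|X|}{8b}+1\Big)V.$$
Combining this with (13), (14), and $\nu(\Omega)\le2$, we obtain
$$\sum_iz_iH_i(w^\top y^i)\le2(8+2)V=20V.\qquad\square$$
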